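\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}\newtheorem{Definition}{Definition}
\theoremstyle{remark}\newtheorem{Example}{Example}\newtheorem{Remark}{Remark}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}

\begin{document}

\title{Secret Sharing and a Cycle of Unique Informations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Rauh showed that a measure of shared information has a negative partial
  information term if it satisfies the Williams--Beer axioms, has the pairwise
  secret sharing property, and (as is tacit in his proof) does not depend on how
  the values of the target are labelled. Earlier proofs find three bits inside
  the two-bit XOR system and must then control their overlaps. This note removes
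  that step. When the three participants are arranged in a cycle, the terms
  accessible to one participant but not to the next form three disjoint classes
  of one bit each. The remaining terms therefore add up to minus one bit.
\end{abstract}

\keywords{Information decomposition, local positivity, unique information,
  secret sharing}
\subjclass[2020]{94A17; 94A62}
\maketitle

\section{Introduction}

In the framework of Williams and Beer~\cite{WB}, the information that
$X_1,\dots,X_n$ carry about a target $S$ is split into \emph{partial information
terms}, according to which groups of variables have access to it. Secret sharing
suggests what the result should be when $S$ consists of two independent secrets:
several groups share exactly those secrets that each of them can reconstruct.
Rauh~\cite[Theorem~2]{Rauh} proved that this requirement, the \emph{pairwise
secret sharing property}, forces a negative term. Here and below, shared
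information is assumed not to depend on the labelling of the target, unless
stated otherwise. How much does one need to know about the partial information
lattice to see the negative term?

The proofs known to me all use the XOR example of~\cite{BROJ,RBOJ}, in which each
of three participants knows one bit of a two-bit target. The sets of terms that
make up these three bits overlap, and the work lies in handling the overlaps.
In~\cite{RBOJ,Rauh}, and similarly in~\cite{LCR}, the lower layers of the lattice
are evaluated with the help of monotonicity. For a related statement,
Kolchinsky~\cite{Kol} combines monotonicity with inclusion--exclusion. The
simplest earlier proof that I know, and the closest to the present one, is that
of Matthias, Makkeh, Wibral and Gutknecht~\cite[Section~4.3]{MMWG}. They assume
nonnegativity, expand the mutual informations, and keep track of how often each
term is counted. It follows that a term counted more than once is positive, and a
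second use of nonnegativity makes a pairwise shared information positive, which
is a contradiction.

The proof below keeps the example but counts the \emph{unique} information of
each participant with respect to the next one in a cycle. Then no term is counted
twice, and the theorem becomes the equation $2-3=-1$. No individual term is
evaluated, and there are no multiplicities, no estimates and no argument by
contradiction. Counting events of the form ``$i$ but not $j$'' is an old device,
familiar from Bell-type inequalities~\cite{Wigner,Pitowsky}. The contribution of
this note is its application to the present problem.

Sections~\ref{sec:pairs} and~\ref{sec:decomp} recall the definitions.
Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:disc} comments
on it. The appendix, which the proof does not use, shows that the assumption on
labels cannot be omitted.

\section{Pairs of perfect secret sharing schemes}
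\label{sec:pairs}

All random variables are finite, and information is measured in bits.
Participant $i\in[n]=\{1,\dots,n\}$ holds $X_i$, and a group $A\subseteq[n]$
holds $X_A=(X_i)_{i\in A}$. An \emph{access structure} is a family of subsets
of~$[n]$ that contains every superset of each of its members. It is
\emph{proper} if it contains $[n]$ but not~$\emptyset$.

\begin{Definition}[\cite{Rauh}]
  \label{def:pair}
  The variables $S_1,S_2,X_1,\dots,X_n$ form a \emph{pair of perfect secret
  sharing schemes} with access structures $\Acal_1,\Acal_2$ if, for
  $\{a,b\}=\{1,2\}$,
  \[
    H(S_a|X_A)=0 \quad\text{for } A\in\Acal_a,
    \qquad
    H(S_a|S_b,X_A)=H(S_a) \quad\text{for } A\notin\Acal_a.
  \]
\end{Definition}

\begin{Example}
  \label{ex:copy}
  Let two participants hold independent variables $U$ and $V$, and take these as
  the secrets. A group that contains the holder of a secret knows that secret,
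  and any other group holds only a function of the other secret. So this is a
  pair of perfect secret sharing schemes with $\Acal_a=\{A: a\in A\}$.
\end{Example}

\section{Information decompositions and access structures}
\label{sec:decomp}

A \emph{measure of shared information} assigns a real number
$I_\cap(S;Y_1,\dots,Y_k)$ to a target $S$ and a list of random variables. The
\emph{Williams--Beer axioms} require symmetry in the $Y_j$, self-redundancy
($I_\cap(S;Y)=I(S;Y)$), and monotonicity (a further argument does not increase
$I_\cap$, and leaves it unchanged if it contains one of the other arguments).

Call $I_\cap$ \emph{label-invariant} if it does not change when the possible
values of $S$ are relabelled bijectively. The proof in~\cite{Rauh} takes this for
granted when it replaces the target $(X_1,X_2,X_3)$ by $(X_1,X_2)$.
Following~\cite{MMWG}, I state the assumption explicitly.

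The nodes of the partial information lattice are the nonempty antichains of
nonempty subsets of~$[n]$. Passing from an antichain to the family $\Bcal$ of all
supersets of its members identifies the nodes with the proper access structures.
By definition of the lattice order, $\Bcal$ lies below $(A_1,\dots,A_k)$ exactly
when $A_1,\dots,A_k\in\Bcal$. The \emph{partial information terms} $I_\partial$
are thus defined by the triangular system
\begin{equation}
  \label{eq:def}
  I_\cap(S;X_{A_1},\dots,X_{A_k})
  =\sum_{\Bcal\,:\;A_1,\dots,A_k\in\Bcal} I_\partial(S;\Bcal),
\end{equation}
with one equation for each node. The measure is \emph{locally positive} if these
terms are always nonnegative.

\begin{Definition}[\cite{Rauh}]
  \label{def:pssp}
  $I_\cap$ has the \emph{pairwise secret sharing property} if, for every pair of
  perfect secret sharing schemes and all groups $A_1,\dots,A_k$,
  \[
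    I_\cap\big((S_1,S_2);X_{A_1},\dots,X_{A_k}\big)
    =H\big(\{S_a : A_1,\dots,A_k\in\Acal_a\}\big).
  \]
\end{Definition}

In Example~\ref{ex:copy}, neither access structure contains both $\{1\}$
and~$\{2\}$. Hence, as noted in~\cite{Rauh}, Definition~\ref{def:pssp} includes
Ince's \emph{independent identity property}~\cite{Ince}:
\begin{equation}
  \label{eq:iid}
  I_\cap\big((U,V);U,V\big)=0 \qquad\text{for independent } U,V.
\end{equation}

\section{Failure of local positivity}
\label{sec:proof}

\begin{Theorem}[Rauh]
  \label{thm:main}
  A label-invariant measure of shared information with the Williams--Beer axioms
  and the pairwise secret sharing property is not locally positive.
\end{Theorem}

\begin{proof}
  Take independent uniform bits $X_1,X_2$, put $X_3=X_1\oplus X_2$ and
  $S=(X_1,X_2,X_3)$, and read indices modulo~$3$. The bits $X_i,X_{i+1}$ are
  independent and $S$ is a relabelling of $(X_i,X_{i+1})$, so
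  $I_\cap(S;X_i,X_{i+1})=0$ by~\eqref{eq:iid}.

  Let $D_i$ be the set of nodes $\Bcal$ that contain $\{i\}$ but not $\{i+1\}$.
  Since $D_i$ and $D_{i+1}$ disagree about $\{i+1\}$, the sets $D_1,D_2,D_3$ are
  pairwise disjoint. By~\eqref{eq:def} and self-redundancy, the terms in $D_i$
  add up to
  \[
    I(S;X_i)-I_\cap(S;X_i,X_{i+1})=1,
  \]
  and all terms together add up to $I(S;X_{[3]})=2$. So the terms outside
  $D_1\cup D_2\cup D_3$ add up to $2-3=-1$, and one of them is negative.
\end{proof}

\begin{Remark}
  Monotonicity was not used, and secret sharing entered only
  through~\eqref{eq:iid}. Adding constant participants gives the same proof for
  every $n\ge3$. The argument therefore also covers these strengthenings of the
  theorem, which are due to~\cite{MMWG}.
\end{Remark}

\begin{Remark}
  Chicharro and Panzeri~\cite{CP} objected to the deterministic relation between
  $X_1$, $X_2$ and~$X_3$. The reply in~\cite{Rauh} adds a small amount of noise
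  and assumes that $I_\partial$ is continuous. The hypotheses of
  Theorem~\ref{thm:main} already suffice to find a negative term in the noisy
  system.

  Let $X_3=X_1\oplus X_2\oplus N$, where the bit $N$ is independent of
  $(X_1,X_2)$, and again let $S=(X_1,X_2,X_3)$. For each $i$, the bits
  $X_i,X_{i+1},N$ are independent, and $S$ is a relabelling of
  $(X_i,(X_{i+1},N))$. Symmetry, monotonicity and~\eqref{eq:iid} give
  \begin{align*}
    I_\cap(S;X_i,X_{i+1})
    &=I_\cap\big(S;X_i,X_{i+1},(X_{i+1},N)\big)\\
    &\le I_\cap\big(S;X_i,(X_{i+1},N)\big)=0.
  \end{align*}
  So each $D_i$ carries at least one bit, while the total is $2+H(N)$. The
  remaining terms add up to at most $H(N)-1$, which is negative unless $N$ is
  uniform.
\end{Remark}

\section{Discussion}
\label{sec:disc}

The difference $UI(S;X\setminus Y)=I(S;X)-I_\cap(S;X,Y)$ is the unique
information of $X$ with respect to~$Y$. The sets $D_i$ are disjoint whatever the
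distribution, so every nonnegative decomposition on the lattice satisfies
\[
  UI(S;X_1\setminus X_2)+UI(S;X_2\setminus X_3)+UI(S;X_3\setminus X_1)
  \le I(S;X_{[3]}).
\]
Written out in terms of $I_\cap$, this is Bonferroni's inequality for three sets,
and the earlier proofs can be read as ways of exhibiting its failure. In the
cyclic form, the left side is just a sum over some of the terms that make up the
right side. This is why the information shared by all three participants never
has to be considered.

The proof does not say which term is negative. The longer computation
in~\cite{RBOJ,Rauh} does: with monotonicity, it locates a negative term at the
antichain $(\{1,2\},\{1,3\},\{2,3\})$. The theorem itself needs only that each
term is either accessible to a given participant or not, and that two
participants share the terms accessible to both.

\appendix
\section{Label invariance cannot be omitted}

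The next statement confirms that naming label invariance does not weaken the
theorem of~\cite{Rauh}, since every proof has to use some assumption of this
kind. The analogous statement for the independent identity property is
in~\cite{MMWG}, where decompositions that depend on the order of the components
of the target also appear. The measure below is built from the minimum of mutual
informations~\cite{Barrett}, and the level-set argument is standard.

\begin{Proposition}
  If label invariance is not required, there is a locally positive measure of
  shared information with the Williams--Beer axioms and the pairwise secret
  sharing property.
\end{Proposition}

\begin{proof}
  For a target that is given as an ordered pair, put
  \[
    I_\cap\big((S_1,S_2);Y_1,\dots,Y_k\big)
    =\min_j I(S_1;Y_j)+\min_j I(S_2;Y_j|S_1).
  \]
  Treat any other target as a pair with constant second component. Symmetry is
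  clear, and self-redundancy is the chain rule. Monotonicity holds because
  $f(A)=I(S_1;X_A)$ and $g(A)=I(S_2;X_A|S_1)$ are nondecreasing in~$A$.

  For $0\le t<f([n])$, the family $\Bcal_t=\{A:f(A)>t\}$ is a proper access
  structure. Give each node $\Bcal$ the length of the set $\{t:\Bcal_t=\Bcal\}$
  as its weight. The nodes that contain $A_1,\dots,A_k$ then have total weight
  $\min_j f(A_j)$. Adding the corresponding weights for $g$ gives a nonnegative
  solution of~\eqref{eq:def}, and the solution is unique.

  In a pair of perfect secret sharing schemes, the secrets are independent: by
  Definition~\ref{def:pair} with $A=\emptyset$, either $S_1$ is constant or
  $H(S_1|S_2)=H(S_1)$. Hence $f$ equals $H(S_1)$ on $\Acal_1$ and vanishes
  elsewhere, and $g$ equals $H(S_2)$ on $\Acal_2$ and vanishes elsewhere. By
  independence, the sum of the two minima is the entropy required in
  Definition~\ref{def:pssp}.
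\end{proof}

\end{document}
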